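\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ru}{R_n^{\mathrm{u}}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Bayesian Cram\'er-Rao Inequality for Relative $\alpha$-Entropy via the Dual Escort Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometry of relative $\alpha$-entropy leads to a Bayesian Cram\'er-Rao inequality for the variance of an unbiased estimator transported to the $\alpha$-escort distribution. For $n$ independent observations, this bound is $O(1/n)$. However, we show that the quantity being bounded grows exponentially in $n$ for every $\alpha\neq1$. Using the escort of order $2-\alpha$, we derive two finite-sample inequalities. One needs no unbiasedness and has the correct exponent for every regular model and prior. The other dominates the known bound at every sample size. When the exponent is maximized in the interior of the parameter space and $\alpha\ne2$, we construct estimators that asymptotically attain the new bound, including its constant. Under an algebraic condition they are exactly unbiased. Further, for algebraic models, we find the exact limit of the least unbiased risk when $\alpha-1$ is of order $n^{-1/2}$. This is the scale at which the earlier theory ceases to be sharp.
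\end{abstract}

\begin{IEEEkeywords}
Bayesian bounds, escort distribution, relative $\alpha$-entropy, U-statistics, varentropy.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
A divergence function equips a parametric family $S=\{p_\theta\}$ with a Riemannian metric \cite{eguchi}, whose inverse often limits the accuracy of estimation. The Kullback-Leibler divergence gives the Fisher information and the Cram\'er-Rao lower bound (CRLB) \cite{amari}. Its R\'enyi counterpart, the \emph{relative $\alpha$-entropy} \cite{sundaresan}, gives the metric
\[
G^{(\alpha)}(\theta)=\Cov_{p_\theta^{(\alpha)}}[\nabla\log p_\theta(X)],
\]
where $p_\theta^{(\alpha)}\propto p_\theta^\alpha$ is the \emph{$\alpha$-escort} of $p_\theta$. Kumar and Mishra \cite{km} derived the associated deterministic $\alpha$-CRLB. For a prior density $\lambda$ and an unbiased estimator $\hat\theta$, Mishra and Kumar \cite[Thm.~4]{mk}, \cite[Thm.~12]{mk2} then proposed a Bayesian $\alpha$-CRLB of the form
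\begin{equation}
\label{eq:old}
\int w\Var_{p_\theta^{(\alpha)}}\Big[\frac{p_\theta}{p_\theta^{(\alpha)}}(\hat\theta-\theta)\Big]d\theta
\ge\big\{E_\lambda[G^{(\alpha)}+J^\lambda]\big\}^{-1},
\end{equation}
where $J^\lambda=(\nabla\log\lambda)(\nabla\log\lambda)^T$. Their statement has the weight $w=\lambda^2$, whereas the valid normalization is $w=\lambda$ (Remarks~\ref{rem:scale} and~\ref{rem:compare}). We allow a general weight and so cover both.

Other escort inequalities are due to Naudts \cite{naudts} and Bercher \cite{bercher}. Recent work treats Bregman and $(h,\tau)$-divergences and studies the cases of equality \cite{dk1,dk2,dhadumia}. These bounds hold at a single parameter value. For the ordinary mean square error, the van Trees inequality \cite{vantrees} has weighted \cite{bmz,gill}, optimized \cite{tsang} and augmented \cite{young} forms, and asymptotically tight bounds are known \cite{benhaim}. To our knowledge, the true size of the left side of \eqref{eq:old} has not been determined for $\alpha\neq1$.

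In this paper, we determine it. With $n$ independent observations, $G^{(\alpha)}$ becomes $nG^{(\alpha)}$, so the right side of \eqref{eq:old} is $O(1/n)$. We show that the least value of the left side grows exponentially, with exponent $\sup_\theta h(\theta)$, where
\[
h(\theta)=\log\sum_xp_\theta(x)^\alpha+\log\sum_xp_\theta(x)^{2-\alpha}.
\]
This remains true when biased estimators are allowed. The sharp constant is governed by the matrix $(2-\alpha)^2G^{(2-\alpha)}-\nabla^2h$ in place of $G^{(\alpha)}$. The transition to the classical theory takes place at $|\alpha-1|\asymp n^{-1/2}$, where we obtain an explicit limit.

We borrow three classical tools: integration by parts against a vector field \cite{bmz,gill}, test points and their derivatives \cite{barankin,abel}, and U-statistics \cite{halmos,hoeffding}. The link between likelihood-ratio weights and the R\'enyi divergence of order two is familiar from importance weighting \cite{cortes}, and polynomials that vanish on a model have been used in unbiased testing \cite{mccormack}. Our contributions are the two inequalities for the escort variance and the estimators that match them.

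Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:dual} introduces the dual escort. We derive the inequalities in Section~\ref{sec:bounds}. Their sharpness is proved for fixed $\alpha$ in Section~\ref{sec:fixed} and for $\alpha\to1$ in Section~\ref{sec:window}. Section~\ref{sec:conc} concludes.

\section{Desiderata for Escort Models}
\label{sec:prelim}
Let $\X$ be finite and $\Theta\subset\R^k$ be open. Let $\theta\mapsto p=p_\theta$ be a smooth injective map into the strictly positive distributions on $\X$, with image $S$, score $s=s_\theta=\nabla\log p_\theta$, and positive definite Fisher information $F$. For real $\gamma$, put
\begin{gather*}
Z_\gamma=\sum_xp(x)^\gamma,\qquad p^{(\gamma)}=p^\gamma/Z_\gamma,\\
m_\gamma=E_{p^{(\gamma)}}[s],\qquad G^{(\gamma)}=\Cov_{p^{(\gamma)}}[s].
\end{gather*}
Then $\nabla\log Z_\gamma=\gamma m_\gamma$. No nontrivial combination of the scores is constant, so $s$ has positive definite covariance under every strictly positive distribution.

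We observe $X_1,\dots,X_n$, with empirical distribution $\hat p$ and total score $L=L_\theta=\sum_is_\theta(X_i)$. For a distribution $\rho$, we write $\rho^n$ for its $n$-fold product and $E_\rho$ for expectation under independent sampling from $\rho$. Fix $\alpha>0$ and set $q=p^{(\alpha)}$, so that $q^n$ is the $\alpha$-escort of $p^n$.

Let $w>0$ be a $C^1$ weight with $\int(1+|\theta|^2)w<\infty$. Unmarked integrals are over $\Theta$ with respect to $d\theta$. For $c\in\R^k\setminus\{0\}$, the quadratic form of the left side of \eqref{eq:old} is
\begin{equation}
\label{eq:risk}
R_n(\hat\theta)=\int w\Var_{q^n}\Big[\frac{p^n}{q^n}\Delta\Big],\qquad\Delta=c^T(\hat\theta-\theta).
\end{equation}
Let $R_n^*$ be its infimum over all estimators $\hat\theta:\X^n\to\R^k$, and $\Ru$ its infimum over those unbiased for $S$. Our results hold for every $c$, and the estimators we construct do not depend on $c$.

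\begin{remark}
\label{rem:scale}
With $w=\lambda^2$, inequality \eqref{eq:old} can fail. Take $\alpha=n=1$, $X\sim\mathrm{Bernoulli}(\theta/a)$, $\theta/a\sim\mathrm{Beta}(3,3)$ and $\hat\theta=aX$. The left side is $25a/77$ and the right side is $a^2/45$, which is larger for $a\ge15$.
\end{remark}

On the simplex, every polynomial $g$ of degree at most $D$ has the form $g(\rho)=E_\rho[\tilde g(X_1,\dots,X_D)]$ for a symmetric kernel $\tilde g$. Its U-statistic $U_n[g]$ is the average of $\tilde g(X_I)$ over all $D$-element subsets $I\subset\{1,\dots,n\}$. It has mean $g(\rho)$ under $\rho^n$. Comparing sampling with and without replacement gives $U_n[g]=g(\hat p)+O(1/n)$, uniformly in the sample. Hoeffding's variance formula \cite{hoeffding} reads
\begin{equation}
\label{eq:hoeff}
E_\rho\big[U_n[g]^2\big]=\sum_{j=0}^D\frac{(n-j)!}{j!\,n!}\,\big|\nabla^jg(\rho)\big|_\rho^2,
\end{equation}
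where $|B|_\rho^2=E_\rho[B(\delta_{X_1}-\rho,\dots,\delta_{X_j}-\rho)^2]$ for a $j$-linear form $B$. Indeed, the $j$th canonical kernel is $(D-j)!/D!$ times $\nabla^jg(\rho)(\delta_{x_1}-\rho,\dots,\delta_{x_j}-\rho)$, and its second moment enters the usual formula with weight $\binom Dj^2/\binom nj$.

Call $\theta$ \emph{estimable} if it has an unbiased estimator for some sample size. Equivalently, there is a polynomial map $f$ with $f(p_\theta)=\theta$. We then fix such an $f$, and note that $\Theta$ is bounded. Finally, let $\mathcal V$ be the Zariski closure of $S$, that is, the common zero set of all real polynomials vanishing on $S$.

\section{The Dual Escort in the Bayesian Setting}
\label{sec:dual}
We define the \emph{dual escort} $r=r_\theta$ and the factor $\kappa$ by
\[
\beta=2-\alpha,\qquad r=p^{(\beta)},\qquad\kappa=e^h=Z_\alpha Z_\beta.
\]
Then
\begin{equation}
\label{eq:dual}
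p(x)^2=\kappa\,q(x)r(x),\qquad\nabla h=\alpha m_\alpha+\beta m_\beta.
\end{equation}
In particular, $h=\log\sum_xp(x)^2/q(x)\ge0$, with equality only if $\alpha=1$ or $p$ is uniform. For functions of $\theta$ and the sample, set
\[
\langle\phi,\phi'\rangle=\int w\kappa^nE_r[\phi\phi'],\qquad\|\phi\|^2=\langle\phi,\phi\rangle.
\]

Fix a compactly supported $C^1$ vector field $v$ on $\Theta$, and let
\begin{align*}
\ell&=1-m_\alpha^T[G^{(\alpha)}]^{-1}(L-nm_\alpha),\\
\psi&=\frac{\dv(v\kappa^nr^n)}{w\kappa^nr^n},\qquad
\psi_0=\frac{\dv(v\ell p^n)}{w\kappa^nr^n}.
\end{align*}
Explicitly,
\begin{equation}
\label{eq:psi}
w\psi=\dv v+nv^T\nabla h+\beta v^T(L-nm_\beta).
\end{equation}
Our bounds involve the four numbers
\begin{align*}
A&=\int\kappa^nc^Tv,\\
A_0&=\int\big(1+nm_\alpha^T[G^{(\alpha)}]^{-1}m_\alpha\big)c^Tv,\\
K&=\int\frac{\kappa^n}{w}\big[(\dv v+nv^T\nabla h)^2+n\beta^2v^TG^{(\beta)}v\big],\\
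K_0&=\int\frac1wE_q\big[(\dv(v\ell)+\ell v^TL)^2\big].
\end{align*}
By \eqref{eq:dual} and \eqref{eq:psi}, $K=\|\psi\|^2$ and $K_0=\|\psi_0\|^2$. For fixed $v$ and $\alpha$, both $A_0$ and $K_0$ are polynomials in $n$ of degree at most four. Their coefficients involve moments of one observation only.

The next lemma expresses the risk through the dual escort. It also shows that subtracting $\psi_0$ eliminates the unknown bias.

\begin{lemma}
\label{lem:main}
For any estimator, let $\tilde\Delta=\Delta-E_p[\Delta]\,q^n/p^n$.
\begin{enumerate}
\item $R_n(\hat\theta)=\|\tilde\Delta\|^2\le\|\Delta\|^2$, with equality if $\hat\theta$ is unbiased.
\item $\langle\Delta,\psi\rangle=A$ and $\langle\Delta,\psi_0\rangle=A_0$.
\item $\langle\tilde\Delta,\psi-\psi_0\rangle=A-A_0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
All sums in this proof run over $\X^n$.

1) The variable in \eqref{eq:risk} has mean $E_p[\Delta]$. By \eqref{eq:dual}, its variance is
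\[
\sum\frac{(p^n)^2}{q^n}\tilde\Delta^2=\kappa^nE_r[\tilde\Delta^2]=\kappa^nE_r[\Delta^2]-(E_p[\Delta])^2.
\]

2) Since $\nabla\Delta=-c$, integration by parts gives
\[
\sum\int\Delta\dv(v\mu)=\int c^Tv\sum\mu
\]
for every smooth family $\mu_\theta:\X^n\to\R$. Take $\mu=\kappa^nr^n$, and then $\mu=\ell p^n$, using $E_p[L]=0$.

3) Put $\mu=\kappa^nr^n-\ell p^n$ and $\zeta=q^n/p^n$, so that $\zeta\mu=p^n-\ell q^n$. The definition of $\ell$ gives $E_q[\ell]=1$ and $E_q[\ell L]=0$. Hence $\sum\zeta\mu=0$ and $\sum\zeta\mu L=0$. Since $\nabla\zeta=\zeta\{(\alpha-1)L-n\alpha m_\alpha\}$, it follows that $\sum\mu\nabla\zeta=0$. Therefore, at every $\theta$,
\[
\sum\zeta\dv(v\mu)=\dv\Big(v\sum\zeta\mu\Big)-v^T\sum\mu\nabla\zeta=0.
\]
Thus $E_p[\Delta]\zeta$ is orthogonal to $\psi-\psi_0$, and 2) gives the claim.
\end{IEEEproof}

\section{Derivation of Error Bounds}
\label{sec:bounds}
For unbiased estimators, we also use unbiasedness at a test point $\eta=\eta(\theta)$, where $\eta:\Theta\to\Theta$ is measurable. Let $N=\sum_xp_\eta(x)^2/r_\theta(x)$. Let $\bar m$ and $\bar G$ be the mean and covariance of $s_\eta$ under the distribution $p_\eta(x)^2/(Nr_\theta(x))$. Define the scalar-vector pairs $a=(a_0,a_1)$ and $z=(z_0,z_1)$ by
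\begin{align*}
a_0&=c^T(\eta-\theta),\qquad a_1=c-na_0\bar m,\\
z_0&=w^{-1}\big\{\dv v+nv^T\nabla h+n\beta v^T(E_{p_\eta}[s_\theta]-m_\beta)\big\},\\
z_1&=n\beta w^{-1}E_{p_\eta}[s_\eta s_\theta^T]\,v-nz_0\bar m.
\end{align*}
For any two such pairs, write
\[
[a,z]=\int w\Big(\frac\kappa N\Big)^n\Big(a_0z_0+\frac1na_1^T\bar G^{-1}z_1\Big).
\]
None of these quantities depends on the estimator. We can now give the main inequalities.

\begin{theorem}[Dual-escort Bayesian $\alpha$-Cram\'er-Rao inequality]
\label{thm:main}
Let $n\ge1$ and $\alpha>0$, and let $v$ and $\eta$ be as above.
\begin{enumerate}
\item Every estimator satisfies
\begin{equation}
\label{eq:all}
R_n(\hat\theta)\ge\frac{(A-A_0)^2}{(\sqrt K+\sqrt{K_0})^2}.
\end{equation}
\item Every unbiased estimator satisfies
\begin{equation}
\label{eq:unb}
R_n(\hat\theta)\ge[a,a]+\frac{(A-[a,z])^2}{K-[z,z]}.
\end{equation}
\end{enumerate}
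The denominators are nonnegative. A fraction with zero denominator is read as zero, and the fraction in \eqref{eq:unb} is omitted if $[a,a]=\infty$.
\end{theorem}
\begin{IEEEproof}
1) By Lemma~\ref{lem:main} and the Cauchy-Schwarz inequality,
\[
|A-A_0|\le\|\tilde\Delta\|\,\|\psi-\psi_0\|\le R_n(\hat\theta)^{1/2}(\sqrt K+\sqrt{K_0}).
\]

2) At each $\theta$, let $P$ be the orthogonal projection in $L^2(r^n)$ onto the span of $\phi_0=p_\eta^n/r^n$ and the components of $\phi_0(L_\eta-n\bar m)$. These functions have Gram matrix $N^n\operatorname{diag}(1,n\bar G)$.

Unbiasedness and its derivative at $\eta$ give $E_{p_\eta}[\Delta]=a_0$ and $E_{p_\eta}[\Delta L_\eta]=c$. So the inner products of these functions with $\Delta$ are $a_0$ and $a_1$. By \eqref{eq:psi}, their inner products with $\psi$ are $z_0$ and $z_1$. Consequently,
\[
\|P\Delta\|^2=[a,a],\qquad\|P\psi\|^2=[z,z]\le K.
\]
We may assume that $R_n(\hat\theta)=\|\Delta\|^2$ is finite. Then $\langle P\Delta,P\psi\rangle=[a,z]$, and Lemma~\ref{lem:main} yields
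\begin{gather*}
R_n(\hat\theta)=[a,a]+\|\Delta-P\Delta\|^2,\\
\langle\Delta-P\Delta,\psi-P\psi\rangle=A-[a,z].
\end{gather*}
Since $\|\psi-P\psi\|^2=K-[z,z]$, the Cauchy-Schwarz inequality completes the proof.
\end{IEEEproof}

\begin{remark}
\label{rem:compare}
\begin{enumerate}
\item[]
\item For $\eta(\theta)=\theta$, we have $N=\kappa$ and $\bar G=G^{(\alpha)}$. The first term of \eqref{eq:unb} is then the averaged $\alpha$-CRLB of \cite{km},
\begin{equation}
\label{eq:avg}
[a,a]=\frac1n\int w\,c^T[G^{(\alpha)}]^{-1}c.
\end{equation}
For $w=\lambda$, this term alone is at least $c^T\{E_\lambda[nG^{(\alpha)}+J^\lambda]\}^{-1}c$, because matrix inversion is convex and decreasing. Hence \eqref{eq:unb} dominates \eqref{eq:old} for every $n$.
\item When the risk is finite, the right side of \eqref{eq:unb} is the squared norm of the projection of $\Delta$ onto $\operatorname{ran}P+\R\psi$. It is therefore at least $2\langle\Delta,\Psi\rangle-\|\Psi\|^2$ for each $\Psi$ in that space. In particular, it is at least $A^2/K$, which is the Gill-Levit bound \cite{gill} for the model $\{r_\theta\}$ with weight $w\kappa^n$.
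\item At $\alpha=1$, we have $A=A_0$. This is necessary, since a constant estimator then has zero variance. For $\alpha\ne1$, \eqref{eq:all} also applies to parameters that are not estimable, such as the Bernoulli log-odds, for which \eqref{eq:old} is vacuous.
\end{enumerate}
\end{remark}

\section{Attainability for a Fixed Order}
\label{sec:fixed}
Let $h^*=\sup_\Theta h$, $M=\{h=h^*\}$ and $W_n=\int w\kappa^n$. For $\alpha\neq1$, we have $h^*>0$, because at most one $p_\theta$ is uniform. We say that $h$ has an \emph{interior maximum} if $h^*<\infty$ and $\{h\ge h^*-\delta\}$ is compact for some $\delta>0$. The maximizers need not be isolated or nondegenerate. If also $\alpha\ne2$, then
\[
Q=\beta^2G^{(\beta)}-\nabla^2h
\]
is positive definite on a compact neighborhood $\Omega\subset\Theta$ of $M$, since $\nabla^2h\le0$ on $M$. We then put
\[
B_n=\frac1n\int_\Omega w\kappa^n\,c^TQ^{-1}c.
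\]
Below, $\sim$ means that the ratio tends to one as $n\to\infty$.

\begin{theorem}
\label{thm:fixed}
Let $\alpha\neq1$. In statements about $\Ru$, assume that $\theta$ is estimable.
\begin{enumerate}
\item Both $\frac1n\log R_n^*$ and $\frac1n\log\Ru$ tend to $h^*\in(0,\infty]$.
\end{enumerate}
Suppose further that $\alpha\ne2$ and $h$ has an interior maximum.
\begin{enumerate}
\setcounter{enumi}{1}
\item $R_n^*\sim B_n$. For a suitable fixed $v$, the right side of \eqref{eq:all} is also asymptotic to $B_n$.
\item If $r_\theta\notin\mathcal V$ for all $\theta\in M$, then $\Ru\sim B_n$.
\item If $r_\theta\in\mathcal V$ for all $\theta\in\Theta$, then
\[
\Ru=\int w\kappa^n\{c^T(f(r_\theta)-\theta)\}^2+O(W_n/n).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Let $h_0>0$ be a value of $h$ and $0<\delta<h_0$. Take $v=\chi c$, where $\chi\ge0$ is a nonzero smooth bump supported in $\{|h-h_0|<\delta\}$. For a constant $C$, we have $A\ge e^{n(h_0-\delta)}/C$ and $K\le Cn^2e^{n(h_0+\delta)}$, while $A_0$ and $K_0$ grow polynomially. So \eqref{eq:all} gives $\liminf\frac1n\log R_n^*\ge h_0-3\delta$. Let $\delta\to0$ and $h_0\to h^*$.

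Conversely, a fixed estimator based on the first $n_0$ observations is bounded, so that $\|\Delta\|^2\le Ce^{nh^*}$. It can be chosen unbiased when $\theta$ is estimable.

2) Let $\pi_n=w\kappa^n/W_n$. Outside any neighborhood of $M$, the supremum of $h$ is below $h^*$. The integral of $(1+|\theta|^2)\pi_n$ over that region is therefore exponentially small. In particular, $nB_n\asymp W_n$. Since $\nabla h=0$ on $M$, the integral of $|\nabla h|\pi_n$ over any compact set also tends to zero.

Let $\Xi$ be a smooth, compactly supported, symmetric matrix function equal to $Q^{-1}$ near $M$, and put $b=\Xi c$. Integration by parts gives
\begin{align}
n\int\pi_n(b^T\nabla h)^2&=-\frac1{W_n}\int\kappa^n\dv\{w(b^T\nabla h)b\}\nonumber\\
&=-\int\pi_n\,b^T(\nabla^2h)b+o(1),\label{eq:ibp}
\end{align}
because each remaining term contains a factor $\nabla h$. Choose $v=wb$. Then $A\sim nB_n$, and \eqref{eq:ibp} yields
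\[
K=nW_n\Big\{\int\pi_n\,b^TQb+o(1)\Big\}\sim n^2B_n.
\]
As $B_n$ grows exponentially, $A_0$ and $K_0$ are negligible. The right side of \eqref{eq:all} is thus asymptotic to $B_n$.

To construct an estimator, consider the map $(\theta,y)\mapsto r_\theta+y$ from the vector bundle
\[
\Big\{(\theta,y)\in\Theta\times\R^\X:\sum_xy(x)=0,\ \sum_xy(x)s_\theta(x)=0\Big\}
\]
to the affine hull of the simplex. The matrix $\sum_xs(x)\nabla r(x)^T=\beta G^{(\beta)}$ is invertible, so this map is a local diffeomorphism along $y=0$. Since $\beta\neq0$, it is injective on the compact set $M\times\{0\}$, and hence on a neighborhood of that set. Let $\tau$ be the $\theta$-component of its inverse. For $\theta$ near $M$,
\[
\tau(r_\theta)=\theta,\qquad d\tau_{r_\theta}(y)=[\beta G^{(\beta)}]^{-1}\sum_xy(x)s_\theta(x).
\]
Let $\Phi$ be a smooth map on the closed simplex such that
\begin{equation}
\label{eq:Phi}
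\Phi=\tau+\Xi(\tau)\nabla h(\tau)\quad\text{near }\{r_\theta:\theta\in M\}.
\end{equation}
Consider any estimators with $\hat\theta=\Phi(\hat p)+O(1/n)$ uniformly in the sample. Near $M$, the Jacobian of $\theta+\Xi\nabla h$ is $\beta^2\Xi G^{(\beta)}+O(|\nabla h|)$. Taylor's theorem at $r_\theta$ therefore gives, uniformly for $\theta$ near $M$,
\begin{align*}
\Delta={}&b^T\nabla h+\beta b^T(L/n-m_\beta)\\
&+O\big(|\nabla h|\,|\hat p-r|+|\hat p-r|^2+1/n\big).
\end{align*}
Under $r^n$, the first line has second moment $(b^T\nabla h)^2+\beta^2b^TG^{(\beta)}b/n$. The remainder has second moment $O(|\nabla h|^2/n+n^{-2})$, whose $\pi_n$-integral near $M$ is $o(1/n)$. The other values of $\theta$ contribute an exponentially small amount, because $\hat\theta$ is bounded. By \eqref{eq:ibp} and the triangle inequality,
\[
R_n(\hat\theta)\le\|\Delta\|^2=\frac{W_n}n\Big\{\int\pi_n\,b^TQb+o(1)\Big\}\sim B_n.
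\]

3) By compactness, some finite sum $g$ of squares of polynomials vanishing on $S$ is positive on $\{r_\theta:\theta\in M\}$. Choose a smooth map $\varphi$ on the closed simplex that equals $(\Phi-f)/g$ near this set. Let $D$ bound the degrees of $f$ and $g$. For $n>D$, define
\[
\hat\theta=U_n[f]+\binom nD^{-1}\sum_{|I|=D}\tilde g(X_I)\,\varphi(\hat p_{I^c}),
\]
where $\hat p_{I^c}$ is the empirical distribution of the observations outside $I$. The two factors of each summand are independent, and $E_p[\tilde g]=g(p_\theta)=0$. Hence $\hat\theta$ is exactly unbiased.

Since $|\hat p_{I^c}-\hat p|=O(1/n)$, we have $\hat\theta=(f+g\varphi)(\hat p)+O(1/n)$ uniformly. The map $f+g\varphi$ satisfies \eqref{eq:Phi}, so the upper bound in 2) applies. The lower bound follows from $\Ru\ge R_n^*$.

4) For unbiased $\hat\theta$, the polynomial $\rho\mapsto E_\rho[\hat\theta]-f(\rho)$ vanishes on $S$, and hence at $r_\theta$. Thus
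\[
E_r[\Delta^2]=\{c^T(f(r_\theta)-\theta)\}^2+\Var_{r^n}[c^T\hat\theta].
\]
The last term is nonnegative. For $\hat\theta=U_n[f]$, it is $O(1/n)$ uniformly in $\theta$, by \eqref{eq:hoeff}.
\end{IEEEproof}

\begin{remark}
In case 3), unbiasedness is asymptotically free. In case 4), it costs a factor of order $n$ whenever $c^T(f(r_\theta)-\theta)$ has no zero on $M$. If $r_\theta=p_{\eta(\theta)}$ for all $\theta$, this choice of test point gives $N=1$, $\bar m=0$ and $f(r_\theta)=\eta$. Then \eqref{eq:unb} recovers the leading term in 4).
\end{remark}

\begin{example}
Let $p_\theta=\mathrm{Binomial}(d,\theta)$, $\Theta=(0,1)$ and $\alpha\in(0,2)\setminus\{1\}$. Since $\kappa\to1$ at both endpoints, $h$ has an interior maximum. For $d\ge2$, the ratio $\rho(1)^2/\{\rho(0)\rho(2)\}$ equals $2d/(d-1)$ on $S$ and $\{2d/(d-1)\}^\beta$ at $r_\theta$. So case 3) applies for every weight.

For $d=1$, case 4) applies. Take $\alpha=1/2$ and $w=1$, and put $y=\sqrt{\theta(1-\theta)}$. Then $\kappa=1+y-2y^2$ has maximum $9/8$, attained at the two points where $y=1/4$. There $-h''=\beta^2G^{(\beta)}=32/3$ and $(r_\theta(1)-\theta)^2=1/432$. Laplace's method gives
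\[
R_n^*\sim\frac{3\sqrt{3\pi}}{128}\,\frac{(9/8)^n}{n^{3/2}},\qquad
\Ru\sim\frac{\sqrt{3\pi}}{864}\,\frac{(9/8)^n}{n^{1/2}}.
\]
In contrast, \eqref{eq:avg} equals $\frac1n\int y^3(1+2y)\le1/(4n)$.
\end{example}

\section{Attainability as the Order Approaches Unity}
\label{sec:window}
We now let $\alpha=\alpha_n\to1$. Define
\begin{gather*}
\iota=\log p-E_p[\log p],\qquad\sigma^2=E_p[\iota^2],\\
u=F^{-1}E_p[\iota s],\qquad\nu=\iota-u^Ts.
\end{gather*}
Here $\sigma^2$ is the varentropy, and $-u$ is the gradient of the Shannon entropy in the Fisher metric. Let $\mathcal N_\theta$ be the orthogonal complement of the constants and the scores in $L^2(p_\theta)$. Then $\nu\in\mathcal N_\theta$ and $E_p[\nu^2]=\sigma^2-u^TFu$.

For a polynomial $g$, write $\dot g(x)=\nabla g(p_\theta)(\delta_x-p_\theta)$. If $g$ vanishes on $S$, then $\dot g\in\mathcal N_\theta$. We call $S$ \emph{algebraic} if there are finitely many polynomials $g_i$ vanishing on $S$ such that the $\dot g_i$ span $\mathcal N_\theta$ for every $\theta$. This holds whenever $\theta$ is estimable and $p_\theta$ is polynomial in $\theta$, as for mixture and binomial families. In that case, the differentials of the polynomials $\rho(x)-p_{f(\rho)}(x)$ vanish simultaneously only on the tangent space of $S$.

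\begin{theorem}
\label{thm:window}
Let $\theta$ be estimable, $\alpha_n\to1$ and $t_n=\sqrt n(1-\alpha_n)$. Put
\[
\Lambda(t)=\int w\Big\{e^{t^2\sigma^2}c^TF^{-1}c+t^2e^{t^2u^TFu}(c^Tu)^2\Big\}.
\]
\begin{enumerate}
\item If $t_n\to t\in\R$, then $\liminf n\Ru\ge\Lambda(t)$. The same holds with $\Ru$ replaced by the right side of \eqref{eq:unb}, maximized over $v$ and $\eta$.
\item If, in addition, $S$ is algebraic, then $n\Ru\to\Lambda(t)$.
\item If $|t_n|\to\infty$, then $n\Ru\to\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Write $\epsilon=t_n/\sqrt n$, so that $\beta=1+\epsilon$. We have
\begin{equation}
\label{eq:conv}
\partial_\gamma^2\log Z_\gamma=\gamma^{-2}\Var_{p^{(\gamma)}}[\log p^{(\gamma)}],
\end{equation}
and $\sum_x|\partial_\gamma p^{(\gamma)}(x)|$ is at most the square root of this quantity. The varentropy is bounded on the simplex. So, for bounded $t_n$ and large $n$, both $\kappa^n$ and $\sqrt n(r-p)$ are bounded uniformly in $\theta$ and $n$. Moreover, $h$ is smooth and even in $\epsilon$, and vanishes at $\epsilon=0$. Uniformly on compact subsets of $\Theta$,
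\begin{gather*}
h=\epsilon^2\sigma^2+O(\epsilon^4),\qquad\nabla h=O(\epsilon^2),\\
r=p+\epsilon p\iota+O(\epsilon^2).
\end{gather*}

1) Fix a compact set $\Theta_0\subset\Theta$ and a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $\Theta_0$. Take $v=\chi wF^{-1}c$. For large $n$, let $\eta=\theta+\epsilon u$ on $\Theta_0$ and $\eta=\theta$ elsewhere.

On $\Theta_0$, we have $r-p_\eta=\epsilon p\nu+O(\epsilon^2)$. Hence
\[
N=1+\epsilon^2E_p[\nu^2]+O(|\epsilon|^3),\qquad(\kappa/N)^n\to e^{t^2u^TFu}.
\]
Since $E_p[\nu s]=0$, we also have $E_{p_\eta}[s_\theta]-m_\beta=O(\epsilon^2)$, so that $z_0=O(1)$ on $\Theta_0$. Finally, $a_0=\epsilon c^Tu$ on $\Theta_0$ and $a_0=0$ elsewhere.

Apply Remark~\ref{rem:compare} with $\Psi=\psi/n+a_0N^{-n}\phi_0$. It shows that $n$ times the right side of \eqref{eq:unb} is at least
\[
2A-\frac Kn+\int_{\Theta_0}w\Big(\frac\kappa N\Big)^n(na_0^2-2a_0z_0).
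\]
This converges to
\[
\int(2\chi-\chi^2)we^{t^2\sigma^2}c^TF^{-1}c+t^2\int_{\Theta_0}we^{t^2u^TFu}(c^Tu)^2.
\]
Letting $\Theta_0$ increase to $\Theta$ proves the claim.

2) We first construct polynomial triples $(f_1,g,u_1)$, with $f_1(p_\theta)=\theta$ and $g(p_\theta)=0$, along which
\begin{equation}
\label{eq:approx}
(\dot f_1,\ \dot g,\ u_1(p_\theta))\longrightarrow(F^{-1}s,\ \nu,\ u)
\end{equation}
for every $\theta$, with uniformly bounded $L^2(p_\theta)$ norms.

Differentiating $f(p_\theta)=\theta$ gives $E_p[\dot fs^T]=I$. So $F^{-1}s$ is the projection of the bounded function $\dot f$ onto the scores, and the components of $F^{-1}s-\dot f$ lie in $\mathcal N_\theta$. Since $\sigma$ is bounded and $u=E_p[\iota F^{-1}s]$, all three limits in \eqref{eq:approx} have bounded norms.

Expand $F^{-1}s-\dot f$ and $\nu$ in the $\dot g_i$ with coefficients of least norm. These coefficients are continuous in $\theta$, because $\dim\mathcal N_\theta$ is constant. Multiply them, and $u$, by a cutoff $\chi$ as above. Approximate the products uniformly on the compact set $\overline\Theta$ by polynomials $\mathsf a_i$, $\mathsf b_i$ and $\mathsf u$, respectively. Set
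\[
f_1=f+\sum_i\mathsf a_i(f)g_i,\quad g=\sum_i\mathsf b_i(f)g_i,\quad u_1=\mathsf u(f).
\]
As $g_i(p_\theta)=0$, we get $\dot f_1=\dot f+\sum_i\mathsf a_i(\theta)\dot g_i$ and $\dot g=\sum_i\mathsf b_i(\theta)\dot g_i$. The $\dot g_i$ are bounded. Letting $\chi\to1$ and the approximation error tend to zero gives \eqref{eq:approx}.

Now fix one triple and an integer $J\ge1$. Let $\exp_J(x)=\sum_{j=0}^Jx^j/j!$ and
\[
\Phi_n=f_1+\frac t{\sqrt n}\,u_1\big\{\exp_J(-t\sqrt n\,g)-1\big\}.
\]
This polynomial has bounded degree and satisfies $\Phi_n(p_\theta)=\theta$. So $\hat\theta=U_n[\Phi_n]$ is defined and exactly unbiased for large $n$. On $\{y:\sum_xy(x)=0\}$, consider the polynomial
\[
Y_n(y)=\sqrt n\,c^T\{\Phi_n(p_\theta+y/\sqrt n)-\theta\}.
\]
Its coefficients are bounded uniformly in $\theta$ and $n$. With $\omega=t\,c^Tu_1(p_\theta)$, they converge to those of
\[
Y(y)=\sum_xy\,c^T\dot f_1+\omega\Big\{\exp_J\Big(-t\sum_xy\,\dot g\Big)-1\Big\}.
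\]
Also, $y_n=\sqrt n(r-p)\to tp\iota$ boundedly. By \eqref{eq:hoeff},
\begin{align}
nE_r[\Delta^2]&=\sum_j\frac{n^j(n-j)!}{j!\,n!}|\nabla^jY_n(y_n)|_r^2\nonumber\\
&\longrightarrow\sum_j\frac1{j!}|\nabla^jY(tp\iota)|_p^2,\label{eq:lim}
\end{align}
boundedly in $\theta$. With $\xi=-t^2E_p[\iota\dot g]$, the limit equals
\begin{align*}
&\big\{tE_p[\iota\,c^T\dot f_1]-\omega+\omega\exp_J(\xi)\big\}^2\\
&\quad+E_p\big[\{c^T\dot f_1-t\omega\exp_{J-1}(\xi)\,\dot g\}^2\big]\\
&\quad+\omega^2\sum_{j=2}^J\exp_{J-j}(\xi)^2\,\frac{(t^2E_p[\dot g^2])^j}{j!}.
\end{align*}
This expression is bounded uniformly in $\theta$, in $J$ and along \eqref{eq:approx}. Let $J\to\infty$ and then pass to the limit \eqref{eq:approx}. Both $tE_p[\iota\,c^T\dot f_1]$ and $\omega$ tend to $tc^Tu$, and $\xi\to-t^2E_p[\nu^2]$. Since $E_p[\nu s]=0$, the expression tends to
\[
c^TF^{-1}c+t^2(c^Tu)^2e^{-t^2E_p[\nu^2]}.
\]
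Now $n\Ru\le\int w\kappa^n\,nE_r[\Delta^2]$, and $\kappa^n\to e^{t^2\sigma^2}$ boundedly. Dominated convergence, applied to \eqref{eq:lim} and to the two subsequent limits, gives $\limsup n\Ru\le\Lambda(t)$.

3) Take $v=\kappa^{-n}\chi c$, where $\chi\ge0$ is a nonzero smooth bump on whose support $p_\theta$ is never uniform. By \eqref{eq:conv}, $h\ge\epsilon^2/C$ there, for some constant $C$. Then $A=|c|^2\int\chi$, while
\begin{align*}
K&=\int\frac{\kappa^{-n}}w\big\{(c^T\nabla\chi)^2+n\beta^2\chi^2c^TG^{(\beta)}c\big\}\\
&=O\big(ne^{-t_n^2/C}\big).
\end{align*}
Hence $n\Ru\ge nA^2/K\to\infty$.
\end{IEEEproof}

\begin{remark}
As $\alpha_n\to1$, $n$ times the averaged $\alpha$-CRLB \eqref{eq:avg} tends to $\Lambda(0)$. Indeed, the Cauchy-Schwarz inequality gives $c^T[G^{(\alpha)}]^{-1}c\le\kappa E_r[(c^T\dot f)^2]$, so dominated convergence applies. Also, $\Lambda(t)>\Lambda(0)$ for $t\ne0$. On an algebraic model with estimable $\theta$, unbiased estimators therefore attain \eqref{eq:avg} asymptotically if and only if $\sqrt n(\alpha_n-1)\to0$. The bound \eqref{eq:unb} remains asymptotically exact for every finite $t$.
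\end{remark}

\section{Conclusion}
\label{sec:conc}
Theorem~\ref{thm:main} strengthens the Bayesian $\alpha$-Cram\'er-Rao inequality of \cite{mk} at every sample size and bounds the same variance without assuming unbiasedness. For $\alpha\ne1$, it replaces an $O(1/n)$ bound by one with the correct exponential growth. Theorems~\ref{thm:fixed} and~\ref{thm:window} give conditions under which its leading constant cannot be improved. For fixed $\alpha$, we have found the exponent but not the constant in three situations: when $h$ has no interior maximum, when $\alpha=2$, and, for unbiased estimators, when $r_\theta$ lies in $\mathcal V$ at a maximizer of $h$ but not for all $\theta$.

\end{document}
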